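\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\Ol}{\mathcal{O}_\ell}
\newcommand{\half}{\tfrac12}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\algname}{\textsf{ADAGB2}}
\newcommand{\adag}{\textsf{AdaGrad}}
\DeclareMathOperator*{\average}{average}

\title{Stochastic Second-Order AdaGrad with Bounds under Persistent Noise:\\
an Implicit Barrier and the Exact Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \algname\ algorithm of Bellavia, Gratton, Morini and Toint for minimizing
a smooth nonconvex function $f$ subject to bounds is analyzed when the gradient
noise does not vanish. It is shown that, for centered additive noise of any law
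with finite variance, the algorithm seeks critical points of $f+R$, where $R$
is an explicit convex function of barrier type determined by the bounds and the
noise. The averaged criticality measure of $f+R$ decreases like $k^{-1/8}$, up
to logarithms, and a quadratic in three variables shows that this exponent is
exact. The rate becomes $k^{-1/4}$ if there are no bounds or if the noise keeps
all variables moving. Gradients need not be bounded, and the Hessian
approximation may depend arbitrarily on the gradient sample. The worst-case
limiting value of the averaged criticality measure of $f$ itself is also
determined for every such noise law, and it is shown that rescaling $f$ makes
it arbitrarily small with one sample per iteration.
\end{abstract}

\section{Introduction}

The component-wise \adag\ method \cite{Duchi} is well understood on
unconstrained nonconvex problems. If the gradient oracle is unbiased and has
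bounded variance, the average gradient norm decreases like $k^{-1/4}$, up to
logarithms. Bellavia, Gratton, Morini and Toint \cite{BGMT} have proposed an
extension, called \algname, which accepts second-order steps and applies to
\begin{equation}\label{problem}
\min_{x\in\calF}f(x),\qquad \calF=\prod_{i=1}^n[l_i,u_i]\subseteq\R^n,
\end{equation}
where the bounds may be infinite. Given an estimate $g_k$ of
$G_k=\nabla f(x_k)$, the method builds its step $s_k$ from the first of the two
vectors
\[
d_k=P_\calF(x_k-g_k)-x_k,\qquad \Xi_k=P_\calF(x_k-G_k)-x_k,
\]
where $P_\calF$ is the projection onto $\calF$. The norm of the second is the
usual criticality measure for \eqref{problem}. It is proved in \cite{BGMT} that
the expected average of $\|d_j\|$ over $k$ iterations is $\calO(k^{-1/2})$,
provided that, for some constant $\kappa$,
\begin{equation}\label{directional}
\E_k\big[|(G_k-g_k)^Ts_k|\big]\le\kappa\,\E_k\big[\|s_k\|^2\big].
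\end{equation}
This theory leaves two matters unsettled.
\begin{itemize}
\item Condition \eqref{directional} excludes the simplest noise model, in which
the errors $\xi_k=g_k-G_k$ are independent and identically distributed.
Consider $f(x)=\half x^2$ on $[0,\infty)$. Then $d_k=\max[-\xi_k,0]-x_k$, which
cannot tend to zero unless the noise is degenerate. The first-order iterates
are running averages of $\max[-\xi_k,0]$, so they are attracted by a point
other than the solution.
\item It is suggested in \cite{BGMT} that \eqref{directional} cannot be avoided
once second-order information is used, because the Cauchy stepsize is then
correlated with $g_k$.
\end{itemize}
We therefore ask: \emph{which problem does \algname\ solve when the noise
persists, and how fast?} Table~\ref{table} compares our answer with earlier
results.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lcccccc}
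Paper & Weights & Bounds & 2nd order & Oracle & Objective & Rate\\\hline
Ward et al.\ \cite{Ward} & scalar & no & no & bounded variance & $f$ & $\Ol(k^{-1/4})$\\
Jiang et al.\ \cite{Jiang} & diagonal & no & no & bounded variance & $f$ & $\Ol(k^{-1/4})$\\
Alacaoglu et al.\ \cite{AMC} & scalar & yes & no & bounded & $f$ & $\Ol(k^{-1/4})$\\
Bellavia et al.\ \cite{BGMT} & diagonal & yes & yes & \eqref{directional}, relative error & $f$ & $\calO(k^{-1/2})$\\
This paper & diagonal & no & yes & bounded variance & $f$ & $\Ol(k^{-1/4})$\\
This paper & diagonal & yes & yes & additive noise & $f+R$ & $\Ol(k^{-1/8})$, sharp
\end{tabular}
\caption{\label{table}\footnotesize Rates for the averaged criticality measure
of \adag-like methods on nonconvex problems.}
\end{table}

Throughout, $\|\cdot\|$ is the Euclidean norm, $P_i$ is the projection onto
$[l_i,u_i]$, and $\E_k$ is the expectation given everything that precedes the
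drawing of $g_k$. The symbol $\Ol$ hides a power of a logarithm. In almost sure
statements, the hidden constant may depend on the run.

\subsection{Related works}

Unconstrained \adag\ with persistent noise is analyzed in
\cite{Ward,Jiang,HongLin}, among others. With constraints, the analysis of the
projected stochastic gradient method in \cite{GLZ} needs large batches, a
requirement removed in \cite{DD}. Scalar \adag\ stepsizes are treated in
\cite{AMC,AlacLyu,WangYurt}, and diagonal ones are left as an open question in
\cite{AMC}. These constrained methods scale the gradient first and project
afterwards. \algname\ reverses the order, which is why its limit is different.

Closer to \cite{BGMT}, the deterministic case with bounds and second-order
models is studied in \cite{GJT}. The recent stochastic theory of \cite{GT}
covers many unconstrained adaptive methods, under a condition stronger than
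bounded variance. Second-order trust-region steps under persistent noise are
considered in \cite{CurtisShi}, with prescribed stepsize parameters. A
stochastic method with an explicit logarithmic barrier is proposed in
\cite{CKRW}.

The convex analysis behind our function $R$ is known. Moreau \cite{Moreau}
showed that an average of proximal maps is a proximal map. The associated
function is the proximal average \cite{BGLW}, used algorithmically in \cite{Yu}
and extended to expectations in \cite{BuiComb}. Averaging a projection over
random shifts is the smoothing of Chen and Mangasarian \cite{ChenMang}, and an
equivalence between random perturbation and regularization is classical in game
theory \cite{HofSand}. We also borrow two proof devices: the decorrelated
stepsizes of \cite{Ward} and the subtraction of an averaged noise process used
by Tsitsiklis \cite{Tsitsiklis}. We know of no earlier identification of the
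limit of \algname\ under persistent noise, nor of any rate of convergence to
it. The difficulty is that $R$ may be nonsmooth, while the stepsizes are
correlated with the noise and may have different orders of magnitude in
different variables.

\subsection{Summary of contributions}

\begin{enumerate}
\item Under additive noise, \algname\ reaches an $\epsilon$-critical point of
$f+R$ in $\Ol(\epsilon^{-2}+\sigma^6\epsilon^{-8})$ iterations, where $\sigma^2$
bounds the variance (Theorem~\ref{th:main}). Neither \eqref{directional} nor
bounded gradients nor a bounded domain is assumed.
\item The corresponding rate $k^{-1/8}$ for the averaged measure cannot be
improved (Theorem~\ref{th:sharp}), although the familiar rate $k^{-1/4}$ holds
in two important cases (Theorem~\ref{th:fast}).
\item Second-order steps do not need \eqref{directional}. Every step in the
trust region that does as well as the Cauchy point is covered. Accepting a
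fixed fraction of the Cauchy decrease, however close to one, can destroy
convergence (Section~\ref{sec:needed}).
\item We find the exact worst-case limiting level of the average of $\|\Xi_k\|$,
and show how to reduce it without additional samples (Theorem~\ref{th:true}).
\end{enumerate}
Section~\ref{sec:algo} recalls the algorithm and Section~\ref{sec:conv}
analyzes its convergence. Section~\ref{sec:true} returns to problem
\eqref{problem}, and Section~\ref{sec:concl} concludes.

\section{The algorithm}\label{sec:algo}

We study the method of \cite{BGMT} without modification.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
\textbf{Algorithm 2.1: \algname}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0\in\calF$, $\varsigma,\tau\in(0,1]$
and $\kappa_s\ge1$. Let $k=0$ and $w_{-1,i}=\sqrt\varsigma$ for all $i$.
\item[Step 1: First-order step.] Draw $g_k$, let $d_k=P_\calF(x_k-g_k)-x_k$ and,
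for all $i$,
\[
w_{k,i}=\sqrt{w_{k-1,i}^2+d_{k,i}^2},\quad
\Delta_{k,i}=\frac{|d_{k,i}|}{w_{k,i}},\quad
v_{k,i}=\max[1,w_{k,i}],\quad
s^L_{k,i}=\frac{d_{k,i}}{v_{k,i}}.
\]
\item[Step 2: Second-order step.] Choose a symmetric matrix $B_k$ and let
$s_k^Q$ minimize $M_k(s)=g_k^Ts+\half s^TB_ks$ on the segment $[0,s_k^L]$.
Choose $s_k$ with
\begin{equation}\label{step}
x_k+s_k\in\calF,\qquad |s_{k,i}|\le\kappa_s\Delta_{k,i}\ \text{ for all }i,
\qquad M_k(s_k)\le\tau M_k(s_k^Q).
\end{equation}
\item[Step 3: Loop.] Let $x_{k+1}=x_k+s_k$ and return to Step 1 with $k+1$ in
place of $k$.
\end{description}}}
\end{center}

\noindent Three comments are useful.
\begin{enumerate}
\item In \cite{BGMT}, $s_k^L$ is obtained by projecting $d_k$ onto the trust
region $\{s\mid |s_i|\le\Delta_{k,i}\}$. Step~1 gives this projection in closed
form.
\item The first-order step $s_k^L$ (with $B_k=0$), the Cauchy step $s_k^Q$ and
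all feasible improvements of $s_k^Q$ within the trust region satisfy
\eqref{step} with $\tau=\kappa_s=1$.
\item Both $B_k$ and $s_k$ may depend on $g_k$ in any measurable way. For
instance, the gradient and the Hessian may be computed from the same sample.
\end{enumerate}

\section{Convergence analysis}\label{sec:conv}

We use four assumptions.

\medskip\noindent\textbf{AS.1:} \textit{On $\calF$, the gradient of $f$ is
Lipschitz continuous with constant $L$, and $f\ge f_{\rm low}$.}

\medskip\noindent\textbf{AS.2:} \textit{We have $\tau=\kappa_s=1$, and
$\|B_k\|\le\kappa_B$ for all $k$.}

\medskip\noindent\textbf{AS.3:} \textit{The errors $\xi_k=g_k-G_k$ satisfy
$\E_k[\xi_k]=0$ and $\E_k[\|\xi_k\|^2]\le\sigma^2$.}

\medskip\noindent\textbf{AS.4:} \textit{If variable $i$ has a finite bound, the
conditional law of $\xi_{k,i}$ is a fixed law $\nu_i$, which depends neither on
$k$ nor on the past.}

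\medskip\noindent
AS.4 is what we mean by additive noise. It is void for unconstrained problems,
and it allows discrete laws and any dependence between components. It covers
measurement noise, noise injected for privacy, and objectives with a random
linear term, such as obstacle problems with a random load. It does not cover
general mini-batch sampling. Section~\ref{sec:needed} shows that some such
assumption is unavoidable.

\subsection{The implicit objective}

For a variable without bounds, let $\nu_i$ be the point mass at zero. Let
$\omega$ be a random vector with marginal laws $\nu_i$, so that $\E[\omega]=0$
and $\E[\|\omega\|^2]\le\sigma^2$. For $t\in[l_i,u_i]$, define
\begin{equation}\label{R-def}
R_i(t)=\half\inf\Big\{\E\big[(X-t+\omega_i)^2\big]\ \Big|\
l_i\le X\le u_i,\ \E[X]=t\Big\},
\end{equation}
where $X$ ranges over square-integrable functions of $\omega_i$. This is the
cost of making the noisy point $t-\omega_i$ feasible without changing its mean.
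Let $R(x)=\sum_iR_i(x_i)$ on $\calF$ and $R=+\infty$ elsewhere, and define
\[
\psi(y)=\E[P_\calF(y-\omega)],\qquad
D(x)=\psi\big(x-\nabla f(x)\big)-x,\qquad D_k=D(x_k).
\]

\begin{lemma}\label{l:R}
Suppose that AS.3 and AS.4 hold. Then $\E_k[d_k]=D_k$, each $R_i$ is convex and
$0\le R\le\half\sigma^2$ on $\calF$. Moreover, if $y\in\R^n$ and $m=\psi(y)$,
then
\begin{equation}\label{subgrad}
R_i(t)\ge R_i(m_i)+(y_i-m_i)(t-m_i)\quad\text{for all $i$ and all }t\in[l_i,u_i].
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from AS.4 for variables with a bound and from AS.3 for
the others. The problem in \eqref{R-def} is jointly convex in $(X,t)$, so $R_i$
is convex. The choice $X=t$ gives the upper bound on $R$.

Let $p=P_i(y_i-\omega_i)$, whose mean is $m_i$, and let $X$ be feasible in
\eqref{R-def}. The projection satisfies
\[
(X-y_i+\omega_i)^2\ge(p-y_i+\omega_i)^2+(X-p)^2 .
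\]
Taking expectations and separating means from variances, we obtain that
\[
\E\big[(X-t+\omega_i)^2\big]+(t-y_i)^2
\ge\E\big[(p-m_i+\omega_i)^2\big]+(m_i-y_i)^2+(t-m_i)^2 .
\]
The first term on the right is at least $2R_i(m_i)$. Taking the infimum over $X$
and rearranging gives \eqref{subgrad}.
\end{proof}

Inequality \eqref{subgrad} says that $y-\psi(y)\in\partial R(\psi(y))$, so
$\psi$ is the proximal map of $R$. Hence $\|D(x)\|$ is the standard
proximal-gradient criticality measure for $f+R$, and
\[
D(x)=0\quad\Longleftrightarrow\quad 0\in\nabla f(x)+\partial R(x).
\]
The same inclusion allows one to compute $R$, as we do for $n=1$ in the
following examples.
\begin{itemize}
\item On $[0,\infty)$, noise that is unbounded below gives $\psi>0$. All
critical points of $f+R$ are then interior, so $R$ acts as a barrier although it
is finite. For logistic noise of scale $b$, we have $\psi(y)=b\log(1+e^{y/b})$
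and $R'(t)=b\log(1-e^{-t/b})$.
\item On $[-1,1]$, uniform noise on $[-b,b]$ with $b>1$ gives the ridge penalty
$R(t)=R(0)+\half(b-1)t^2$ for $|t|\le1-1/b$.
\item On $[-1,1]$, noise equal to $\pm b$ with $b>1$ gives the nonsmooth penalty
$R(t)=R(0)+(b-1)|t|+\half t^2$.
\end{itemize}

\subsection{The global rate of convergence}

We first show that the expected step is close to a diagonal scaling of $D_k$.
Define
\[
\eta_{k,i}=\frac1{\E_k[v_{k,i}]}\in(0,1],\qquad
b_{k,i}=\E_k[s_{k,i}]-\eta_{k,i}D_{k,i},\qquad
\kappa_*=4\kappa_B+2\sigma^2+3 .
\]

\begin{lemma}\label{l:step}
Suppose that AS.2--AS.4 hold. Then, for all $k\ge0$,
\[
\sum_{i=1}^n\frac{b_{k,i}^2}{\eta_{k,i}}\le(\kappa_*-1)\,\E_k\big[\|\Delta_k\|^2\big].
\]
\end{lemma}

\begin{proof}
We omit the index $k$ on vectors and let $e=s-s^L$. We claim that
\begin{equation}\label{ve}
v_ie_i^2\le2g_ie_i+\Delta_i^2\qquad\text{for all }i .
\end{equation}
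If $w_i\ge1$, then $|s_i|\le\Delta_i=|s_i^L|$. Thus $e_i$ is zero or has the
sign of $g_i$, and $v_i|e_i|\le2|d_i|\le2|g_i|$, which gives \eqref{ve}. If
$w_i<1$, then $v_i=1$ and $s_i^L=d_i$. Since $x_i+d_i=P_i(x_i-g_i)$ and
$x_i+s_i$ is feasible, we have $(g_i+d_i)e_i\ge0$. Hence
$e_i^2-2g_ie_i\le e_i^2+2d_ie_i=s_i^2-d_i^2\le\Delta_i^2$, and \eqref{ve} holds
again.

Now $M_k(s)\le M_k(s^Q)\le M_k(s^L)$, and both $\|s\|$ and $\|s^L\|$ are at most
$\|\Delta\|$. Therefore $g^Te\le\kappa_B\|\Delta\|^2$, and \eqref{ve} yields
\begin{equation}\label{ve-sum}
\sum_iv_ie_i^2\le(2\kappa_B+1)\|\Delta\|^2 .
\end{equation}
Taking the conditional expectation in $v_is_i=d_i+v_ie_i$ gives
\[
b_i/\eta_i=\E_k[v_ie_i]-\mathrm{Cov}_k(v_i,s_i).
\]
Because $v_i$ is a $1$-Lipschitz function of $g_i$, its conditional variance is
at most $\sigma^2$. The Cauchy--Schwarz inequality, applied to both terms, then
shows that
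\[
(b_i/\eta_i)^2\le2\,\E_k[v_ie_i^2]/\eta_i+2\sigma^2\,\E_k[\Delta_i^2].
\]
We conclude by multiplying by $\eta_i\le1$, summing and using \eqref{ve-sum}.
\end{proof}

Since $R$ may have kinks and infinite slopes, the usual descent argument does
not apply to $f+R$ along $\{x_k\}$. We apply it along an auxiliary sequence,
which moves towards the mean point $m_k=x_k+D_k\in\calF$. Let $\bar x_0=x_0$ and
\[
\bar x_{k+1}=\bar x_k+\bar s_k,\qquad
\bar s_{k,i}=\eta_{k,i}(m_{k,i}-\bar x_{k,i}),\qquad
\zeta_k=x_k-\bar x_k .
\]
Then $\bar x_k\in\calF$ and $\bar s_{k,i}=\eta_{k,i}(D_{k,i}+\zeta_{k,i})$. We
also define
\[
\|y\|_k^2=\sum_{i=1}^n\eta_{k,i}y_i^2,\qquad
Z_k=\sum_{j=0}^k\big(\|\zeta_j\|_j^2+\|\bar s_j\|^2\big),\qquad
\Gamma=2\big(f(x_0)-f_{\rm low}\big)+\sigma^2
\]
and
\[
\Lambda_k=n\log\Big(1+\frac{k+1}{n\varsigma}
\big[\sigma^2+(\|G_0\|+L\sqrt n\,k)^2\big]\Big).
\]

\begin{lemma}\label{l:Z}
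Suppose that AS.1--AS.4 hold. Then
$\sum_{j=0}^k\E[\|\Delta_j\|^2]\le\Lambda_k$ and $\E[Z_k]\le7\kappa_*\Lambda_k$.
\end{lemma}

\begin{proof}
Since $\Delta_{j,i}^2=1-w_{j-1,i}^2/w_{j,i}^2\le\log(w_{j,i}^2/w_{j-1,i}^2)$,
Jensen's inequality gives
\[
\sum_{j=0}^k\E[\|\Delta_j\|^2]\le
n\log\Big(1+\frac1{n\varsigma}\sum_{j=0}^k\E[\|d_j\|^2]\Big).
\]
We have $\|d_j\|\le\|g_j\|$, and $\|G_j\|\le\|G_0\|+L\sqrt n\,j$ because no step
is longer than $\sqrt n$. This proves the first bound. Next,
\[
\zeta_{j+1,i}=\big[(1-\eta_{j,i})\zeta_{j,i}+b_{j,i}\big]+\big(s_{j,i}-\E_j[s_{j,i}]\big).
\]
By convexity, the square of the first bracket is at most
$(1-\eta_{j,i})\zeta_{j,i}^2+b_{j,i}^2/\eta_{j,i}$. The remaining term is
conditionally centered, with variance at most $\E_j[\Delta_{j,i}^2]$.
Lemma~\ref{l:step} thus gives
\[
\E_j[\|\zeta_{j+1}\|^2]\le\|\zeta_j\|^2-\|\zeta_j\|_j^2+\kappa_*\E_j[\|\Delta_j\|^2].
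\]
As $\zeta_0=0$, we deduce that $\sum_{j\le k}\E[\|\zeta_j\|_j^2]\le\kappa_*\Lambda_k$.
Finally, $\bar s_{j,i}=\E_j[s_{j,i}]-b_{j,i}+\eta_{j,i}\zeta_{j,i}$, so that
$\|\bar s_j\|^2\le3\kappa_*\E_j[\|\Delta_j\|^2]+3\|\zeta_j\|_j^2$. The second
bound follows.
\end{proof}

The next inequality holds on every run.

\begin{lemma}\label{l:descent}
Suppose that AS.1--AS.4 hold. Then
\begin{equation}\label{descent}
\sum_{j=0}^k\|D_j\|_j^2\le\Gamma+(1+L)Z_k+2L\sum_{j=0}^k\|\zeta_j\|\,\|\bar s_j\| .
\end{equation}
\end{lemma}

\begin{proof}
We use the convexity of $R_i$, and then \eqref{subgrad} with $y=x_j-G_j$, for
which $y-m_j=-(G_j+D_j)$. This gives
\[
R_i(\bar x_{j+1,i})-R_i(\bar x_{j,i})
\le\eta_{j,i}\big[R_i(m_{j,i})-R_i(\bar x_{j,i})\big]
\le-(G_{j,i}+D_{j,i})\,\bar s_{j,i}.
\]
By AS.1,
\[
f(\bar x_{j+1})-f(\bar x_j)\le G_j^T\bar s_j+L\|\zeta_j\|\,\|\bar s_j\|+\half L\|\bar s_j\|^2 .
\]
Adding these inequalities and using
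$D_j^T\bar s_j\ge\half\|D_j\|_j^2-\half\|\zeta_j\|_j^2$, we find that
\[
(f+R)(\bar x_{j+1})-(f+R)(\bar x_j)\le
-\half\|D_j\|_j^2+\half\|\zeta_j\|_j^2+\half L\|\bar s_j\|^2+L\|\zeta_j\|\,\|\bar s_j\| .
\]
By Lemma~\ref{l:R}, the total decrease of $f+R$ is at most $\half\Gamma$.
Summing over $j$ proves \eqref{descent}.
\end{proof}

We can now bound the averaged criticality measure
\[
\rho_k=\Big(\average_{j\in\{0,\dots,k\}}\|D_j\|^2\Big)^{1/2}.
\]
Almost sure rates will come from the following fact. If $X_k\ge0$ is
nondecreasing and $p\ge0$, then
\begin{equation}\label{BC}
\E[X_k]=\Ol(k^p)\quad\text{implies that}\quad X_k=\Ol(k^p)\ \text{ almost surely}.
\end{equation}
Indeed, Markov's inequality and the Borel--Cantelli lemma show that
$X_{2^r}\le r^2\,\E[X_{2^r}]$ for all large $r$.

\begin{theorem}\label{th:main}
Suppose that AS.1--AS.4 hold, and let $k\ge0$ and $\delta\in(0,1)$. Then, with
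probability at least $1-\delta$,
\begin{equation}\label{main}
\rho_k\le\frac{4\Gamma+8A^2+\sqrt{2\Gamma Q}+2\sqrt A\,Q^{3/4}}{\sqrt{k+1}},
\end{equation}
where $A=14(1+2L)\kappa_*\Lambda_k/\delta$ and $Q=1+\sigma\sqrt{2(k+1)/\delta}$.
Moreover, $\rho_k=\Ol(k^{-1/8})$ almost surely.
\end{theorem}

\begin{proof}
Let $S_k=\sqrt{k+1}\,\rho_k$, $A_k=(1+2L)Z_k$ and
\[
V_k=\max_{j\le k,\ i\le n}\frac1{\eta_{j,i}},\qquad
Q_k=1+\Big(\sigma^2+\sum_{j<k}\|d_j-D_j\|^2\Big)^{1/2}.
\]
For $j\le k$, we have $\|y\|^2\le V_k\|y\|_j^2$. The last term of
\eqref{descent} is therefore at most $L\sqrt{V_k}\,Z_k$. Since $V_k\ge1$, we
obtain that
\begin{equation}\label{SV}
S_k^2\le\Gamma V_k+A_kV_k^{3/2}.
\end{equation}
The projection is nonexpansive, so $\E_j[\|d_j-D_j\|^2]\le\sigma^2$. Jensen's
inequality and the triangle inequality then give, for $j\le k$,
\[
\E_j[v_{j,i}]\le1+\Big(\sum_{r<j}\|d_r\|^2+\|D_j\|^2+\sigma^2\Big)^{1/2}\le S_k+Q_k .
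\]
Hence $V_k\le S_k+Q_k$. If $S_k\ge Q_k$, then \eqref{SV} gives
$S_k\le2\Gamma+2^{3/2}A_k\sqrt{S_k}\le2\Gamma+\half S_k+4A_k^2$. Otherwise we
substitute $V_k\le2Q_k$ in \eqref{SV}. In both cases,
\begin{equation}\label{pathwise}
S_k\le4\Gamma+8A_k^2+\sqrt{2\Gamma Q_k}+2\sqrt{A_k}\,Q_k^{3/4}.
\end{equation}
We know that $\E[Z_k]\le7\kappa_*\Lambda_k$ and $\E[(Q_k-1)^2]\le\sigma^2(k+1)$.
By Markov's inequality, each of the events $A_k>A$ and $Q_k>Q$ has probability
at most $\delta/2$, which proves \eqref{main}. By \eqref{BC} and
\eqref{pathwise}, we also have, almost surely,
\begin{equation}\label{as}
Z_k=\Ol(1),\qquad Q_k=\Ol(\sqrt k),\qquad S_k=\Ol(k^{3/8}),\qquad V_k=\Ol(\sqrt k).
\end{equation}
The third relation is the last claim.
\end{proof}

For fixed $\delta$ and bounded $\sigma$, the right-hand side of \eqref{main} is
$\Ol(k^{-1/2}+\sigma^{3/4}k^{-1/8})$. An iterate with $\|D_j\|\le\epsilon$ is
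thus produced within $\Ol(\epsilon^{-2}+\sigma^6\epsilon^{-8})$ iterations, with
probability at least $1-\delta$.

If $f$ is $\mu$-strongly convex and $x_*$ minimizes $f+R$, the theorem also
locates the iterates. The monotonicity of $\partial R$ gives
$(\nabla f(x_*)-G_j-D_j)^T(x_j+D_j-x_*)\ge0$, and hence
$\mu\|x_j-x_*\|\le(1+L)\|D_j\|$. The average distance to $x_*$ therefore tends
to zero at the same rate.

The exponent $1/8$ comes from the last term of \eqref{descent}, which couples
the fluctuations of slow variables to the motion of fast ones. This term is
harmless in two situations.

\begin{theorem}\label{th:fast}
Suppose that AS.1--AS.4 hold.
\begin{enumerate}
\item[(i)] If $\calF=\R^n$, then $D_k=-G_k$ and $\rho_k=\Ol(k^{-1/4})$ almost
surely.
\item[(ii)] The same rate holds almost surely on the event that
$\liminf_kw_{k,i}^2/k>0$ for all $i$. This event has probability one if $\calF$
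is bounded with nonempty interior and the support of each $\nu_i$ is unbounded
in both directions.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $S_k^2\le V_k\sum_{j\le k}\|D_j\|_j^2$, it is enough, by \eqref{as}, to
show that this sum is $\Ol(1)$.

In case (i), $G_j^T\E_j[s_j]=-\|D_j\|_j^2-D_j^Tb_j$. Young's inequality,
Lemma~\ref{l:step} and AS.1 give
\[
\E_j[f(x_{j+1})]\le f(x_j)-\half\|D_j\|_j^2+\half(\kappa_*+L)\E_j[\|\Delta_j\|^2].
\]
The expectation of the sum is thus at most $\Gamma+(\kappa_*+L)\Lambda_k$, and
\eqref{BC} applies.

On the event in (ii), $\max_i\eta_{j,i}=\calO(j^{-1/2})$. Hence
$\chi_k=\max_{j\le k}(V_j\max_i\eta_{j,i})^{1/2}$ is $\Ol(1)$. For $j\le k$,
\[
2L\|\zeta_j\|\,\|\bar s_j\|\le2L\chi_k\|\zeta_j\|_j\|D_j+\zeta_j\|_j
\le\half\|D_j\|_j^2+2L\chi_k(1+L\chi_k)\|\zeta_j\|_j^2,
\]
and we conclude from \eqref{descent} and \eqref{as}.

Under the conditions of the last sentence, $x_k-G_k$ is bounded. With
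conditional probability bounded away from zero, $x_{k,i}-g_{k,i}$ then falls
beyond the bound farthest from $x_{k,i}$, in which case
$|d_{k,i}|\ge\half(u_i-l_i)$. By the strong law for bounded martingale
differences, this happens at a positive fraction of the iterations.
\end{proof}

Part (i) shows that unconstrained \adag\ keeps its usual rate under bounded
variance when second-order steps are added, even if $B_k$ is correlated with
$g_k$. Condition \eqref{directional} is thus not needed for their convergence.

\subsection{The exponent $1/8$ is exact}

Our example has three variables $x=(a,y,t)$. The first is driven by noise alone
and fluctuates around zero with amplitude $k^{-1/4}$. The second is noise-free,
keeps a small weight, and switches between its bounds when $a$ changes sign.
The third has a large weight and is too slow to follow the second.

Given $Y\in(0,1]$ and an integer $K\ge1$, let $\epsilon=K^{-1/8}$ and
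\begin{equation}\label{example}
f(x)=ay+\half(t-\epsilon y)^2,\qquad
\calF=[-1,1]\times[-Y,Y]\times\R,\qquad
\xi_k=(3r_k,0,r_k'),
\end{equation}
where all $r_k$ and $r_k'$ are independent uniform signs. We take $x_0=0$,
$\varsigma=1$, $B_k=0$ and $s_k=s_k^L$. Then AS.1--AS.4 hold with $L=3$,
$f_{\rm low}=-1$ and $\sigma^2=10$, and $G_0=0$. None of these data depends on
$K$.

\begin{theorem}\label{th:sharp}
There exist $Y\in(0,1]$ and $c_0>0$ such that, for all sufficiently large $K$,
the iterates of \algname\ on \eqref{example} satisfy, with probability at least
$c_0$,
\[
\rho_{2K-1}\ge\average_{j\in\{0,\dots,2K-1\}}\|D_j\|\ge c_0K^{-1/8}.
\]
\end{theorem}

\begin{proof}
The letters $c$ and $C$ denote positive constants, independent of $K$ and $Y$,
whose values may change. For a random sequence $\{X_k\}$, we write
$\av X=\frac1K\sum_{k=K}^{2K-1}\E[X_k]$. Let $q_k=t_k-\epsilon y_k$ and
$h_k=a_k-\epsilon q_k$, so that $G_k=(y_k,h_k,q_k)$ and $D_{k,3}=-q_k$. Our aim
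is to bound $\theta=\av{|q|}/\epsilon$ from below.

\emph{Step 1: the noisy variables.} Since $|a_k-y_k|\le2$, we have
$d_{k,1}=-(a_k+r_k)$. Also $d_{k,3}=-(q_k+r_k')$, so $t_{k+1}$ is a convex
combination of $t_k$ and $\epsilon y_k-r_k'$. Hence $|t_k|\le2$ and $|q_k|\le3$.
For $w\ge1$, the function $z\mapsto z/\sqrt{w^2+z^2}$ is odd, and its derivative
on $[-4,4]$ lies in $[c/w,1/w]$. The mean value theorem therefore gives
\[
\E_k[s_{k,1}]=-\alpha_ka_k,\qquad \E_k[s_{k,3}]=-\beta_kq_k,
\]
where $\alpha_kw_{k-1,1}$ and $\beta_kw_{k-1,3}$ lie in $[c,1]$. For
$i\in\{1,3\}$, we have $|d_{k,i}|\le4$, and $|d_{k,i}|\ge1$ with conditional
probability at least $\half$. Consequently,
\begin{equation}\label{lower}
\alpha_k,\beta_k\ge\frac c{\sqrt{k+1}},\qquad \E_k[s_{k,1}^2]\ge\frac c{k+1}.
\end{equation}
By Hoeffding's inequality, $w_{k-1,1}^2$ and $w_{k-1,3}^2$ are at least $1+k/4$
outside an event of probability at most $2e^{-k/8}$. Outside this event,
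\begin{equation}\label{upper}
\alpha_k,\ \beta_k,\ |s_{k,1}|\le\frac C{\sqrt{k+1}}.
\end{equation}
These three quantities never exceed one, and the iterates are bounded. The
exceptional event thus adds only exponentially small terms to the expectations
below, and we absorb them in the remainders.

\emph{Step 2: the size of $a$.} We have
\begin{equation}\label{a2}
\E[a_{k+1}^2]=\E[a_k^2]-2\E[\alpha_ka_k^2]+\E[s_{k,1}^2]
\le\Big(1-\frac c{\sqrt{k+1}}\Big)\E[a_k^2]+\frac C{k+1}.
\end{equation}
Iterating from $\lfloor k/2\rfloor$ to $k$ gives $\E[a_k^2]\le C/\sqrt{k+1}$.
The inequality $(a+s)^4\le a^4+4a^3s+8a^2s^2+3s^4$ then yields
\[
\E[a_{k+1}^4]\le\Big(1-\frac c{\sqrt{k+1}}\Big)\E[a_k^4]+\frac C{(k+1)^{3/2}},
\]
and, in the same way, $\E[a_k^4]\le C/(k+1)$. Summing the equality in \eqref{a2}
for $K\le k<2K$ and using \eqref{lower} gives
$2K\av{\alpha a^2}\ge c-\E[a_{2K}^2]$. By \eqref{upper}, this implies
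$\av{a^2}\ge c\epsilon^4$ for large $K$. Since
$\av{a^2}^3\le\av{|a|}^2\av{a^4}$ by H\"older's inequality, we have proved that
\begin{equation}\label{asize}
\av{a^4}\le C\epsilon^8,\qquad \av{|a|}\ge c\epsilon^2 .
\end{equation}

\emph{Step 3: the change in $f$.} Since $h_kd_{k,2}\le-d_{k,2}^2$ and
$|y_k|\le Y$,
\[
\E_k[f(x_{k+1})]\le f(x_k)+Y\alpha_k|a_k|-\frac{d_{k,2}^2}{w_{k,2}}
-\beta_kq_k^2+\tfrac32\E_k[\|\Delta_k\|^2].
\]
We sum for $k<2K$, using Lemma~\ref{l:Z} and
$\E[\alpha_k|a_k|]\le C(k+1)^{-3/4}$. If $K$ is large enough in terms of $Y$,
this gives
\[
1+\sum_{k<2K}\E\Big[\frac{d_{k,2}^2}{w_{k,2}}+\beta_kq_k^2\Big]
\le CYK^{1/4}+C\log K\le CYK^{1/4}.
\]
Now $d_{k,2}^2/w_{k,2}\ge w_{k,2}-w_{k-1,2}$, and
$w_{2K-1,2}\ge K^{-1/2}\sum_{k=K}^{2K-1}|d_{k,2}|$. Together with \eqref{lower}
and \eqref{asize}, this shows that
\begin{equation}\label{energy}
\av{|d_{\cdot,2}|}\le CY\epsilon^2,\qquad
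\av{q^2}\le C\epsilon^2,\qquad \av{h^2}\le C\epsilon^4 .
\end{equation}

\emph{Step 4: $y$ follows the sign of $-a$.} Let $\ell_k\in[0,2Y]$ be the
distance from $y_k$ to the bound towards which $-h_k$ points. Then
$|d_{k,2}|=\min[|h_k|,\ell_k]$, and so
\[
h_ky_k+Y|h_k|=|h_k|\ell_k\le2Y|d_{k,2}|+h_k^2 .
\]
Substituting $a_k=h_k+\epsilon q_k$ gives
\[
-a_ky_k\ge Y|a_k|-2Y\epsilon|q_k|-2Y|d_{k,2}|-h_k^2 .
\]
We multiply by $\sqrt K\alpha_k$ and use \eqref{lower}, \eqref{upper},
\eqref{asize} and \eqref{energy} to obtain
\begin{equation}\label{relay}
\sqrt K\,\av{-\alpha ay}\ge Y\epsilon^2(c-CY-C\theta)-C\epsilon^4 .
\end{equation}

\emph{Step 5: $t$ cannot follow $y$.} Because $r_k$ and $r_k'$ are independent,
\[
\E_k[a_{k+1}t_{k+1}]=(1-\alpha_k)a_k(t_k-\beta_kq_k)
=a_kt_k-\epsilon\alpha_ka_ky_k-\big(\alpha_k+(1-\alpha_k)\beta_k\big)a_kq_k .
\]
Summing for $K\le k<2K$ and using $|a_kt_k|\le2$ and \eqref{upper}, we find that
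\[
\epsilon\sqrt K\,\av{-\alpha ay}\le C\av{|aq|}+C\epsilon^4 .
\]
By H\"older's inequality, \eqref{asize} and \eqref{energy},
\[
\av{|aq|}\le\av{a^4}^{1/4}\av{q^2}^{1/4}\av{|q|}^{1/2}\le C\epsilon^3\sqrt\theta .
\]
Comparing with \eqref{relay} and dividing by $\epsilon^3$ gives
\[
Y(c-CY-C\theta)\le C\sqrt\theta+C\epsilon .
\]
We now fix $Y$ so small that $CY\le c/2$ in this inequality. It then keeps
$\theta$ bounded away from zero for large $K$.

The variable $X=\frac1K\sum_{k=K}^{2K-1}|q_k|$ thus satisfies
$\E[X]\ge c\epsilon$, and $\E[X^2]\le C\epsilon^2$ by \eqref{energy}. The
Paley--Zygmund inequality shows that $X\ge\half\E[X]$ with probability at least
$c$. The average in the statement is at least $\half X$, which concludes the
proof.
\end{proof}

\section{First-order optimality for the original problem}\label{sec:true}

\subsection{The exact size of the bias}

We now measure how far critical points of $f+R$ are from solving
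\eqref{problem}. Define
\[
\sigma_1=\Big(\sum_{i=1}^n\big(\E[|\omega_i|]\big)^2\Big)^{1/2}\le\sigma,
\]
to which only variables with a bound contribute.

\begin{lemma}\label{l:bias}
Suppose that AS.3 and AS.4 hold. Let $y\in\R^n$, $m=\psi(y)$ and $z\in\calF$.
Then
\[
\|m-P_\calF(y)\|\le\frac{\sigma_1}2
\qquad\text{and}\qquad
(y-m)^T(z-m)\le\frac{\sigma^2}4 .
\]
\end{lemma}

\begin{proof}
The difference $P_i(y_i-\omega_i)-P_i(y_i)$ lies between $-\max[\omega_i,0]$ and
$\max[-\omega_i,0]$. Both maxima have mean $\half\E[|\omega_i|]$, which proves
the first inequality. Let $p=P_\calF(y-\omega)$. Then
$(y-\omega-p)^T(z-p)\le0$, and therefore
\[
(y-m)^T(z-m)\le\E\big[(y-\omega-p)^T(p-m)\big]
=\E\big[-\omega^T(p-m)-\|p-m\|^2\big]\le\tfrac14\E[\|\omega\|^2].\qedhere
\]
\end{proof}

On $[0,\infty)$, the second inequality with $z=0$ is Scarf's bound from
inventory theory \cite{Scarf}. It reads $-t\,R'(t)\le\sigma^2/4$, so $R$ is
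never steeper than the logarithmic barrier with parameter $\sigma^2/4$. This
parameter is quadratic in the scale of the oracle, while $f$ is linear in it.
Scaling $f$ down therefore weakens the barrier.

\begin{theorem}\label{th:true}
Suppose that AS.1--AS.4 hold.
\begin{enumerate}
\item[(i)] Almost surely,
\[
\limsup_{k\to\infty}\ \average_{j\in\{0,\dots,k\}}\|\Xi_j\|\le\frac{\sigma_1}2 .
\]
Whatever the laws $\nu_i$, the average converges to $\sigma_1/2$ if
$f(x)=\half\|x\|^2$ and $\calF=[0,\infty)^n$.
\item[(ii)] Let $\lambda>0$ and apply \algname\ to $\lambda f$ with the oracle
$\lambda g_k$. Then, with $\Xi_j$ still defined by $f$, almost surely
\[
\limsup_{k\to\infty}\ \average_{j\in\{0,\dots,k\}}\|\Xi_j\|\le\frac{\sqrt\lambda\,\sigma}2 .
\]
If $f$ is convex, every zero $x$ of the corresponding map $D$ satisfies
$f(x)-\inf_\calF f\le\lambda\sigma^2/4$, and equality can occur.
\end{enumerate}
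\end{theorem}

\begin{proof}
Lemma~\ref{l:bias} gives $\|\Xi_j\|\le\|D_j\|+\sigma_1/2$, and
Theorem~\ref{th:main} yields the bound in (i). In the example, $\Xi_j=-x_j$ and
$D_j=\psi(0)-x_j$, with $\|\psi(0)\|=\sigma_1/2$. The claimed limit follows.

In (ii), let $D_j$ and $m_j$ refer to the scaled problem, whose variance bound
is $\lambda^2\sigma^2$. Define $\hat G=G_j+D_j/\lambda$ and
$\hat\Xi=P_\calF(m_j-\hat G)-m_j$. We apply Lemma~\ref{l:bias} with
$y=x_j-\lambda G_j$ and $z=m_j+\hat\Xi$. Since $y-m_j=-\lambda\hat G$, this
gives
\[
\|\hat\Xi\|^2\le-\hat G^T\hat\Xi\le\lambda\sigma^2/4 .
\]
Moreover $\|\Xi_j-\hat\Xi\|\le(2+1/\lambda)\|D_j\|$, whose average tends to zero
by Theorem~\ref{th:main}.

If $D(x)=0$, the same lemma gives $\nabla f(x)^T(x-z)\le\lambda\sigma^2/4$ for
all $z\in\calF$, which proves the bound for convex $f$. Equality holds for
$f(x)=\sigma x/2$ on $[0,\infty)$, with noise $\pm\sigma$ and
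$x=\lambda\sigma/2$.
\end{proof}

In \cite[Theorem~4.2]{BGMT}, the limiting level is bounded by the mean error
$\E[\|\xi_k\|]$, under condition \eqref{directional}. For additive noise, part
(i) removes that condition, gains at least a factor two, and is attained.

\subsection{Two assumptions that cannot be dropped}\label{sec:needed}

We first show that the equality $\tau=\kappa_s=1$ in AS.2 is necessary, even
without bounds.

\begin{theorem}\label{th:tau}
Suppose that $\tau<\kappa_s$. Let $f(x)=\half x^2$ on $\calF=\R$, let $B_k=0$,
and let the $\xi_k$ be independent uniform signs. Then there is a choice of
steps satisfying \eqref{step} for which $\mathbb{P}[\rho_k\to0]=0$.
\end{theorem}

\begin{proof}
Take $s_k=\kappa_ss_k^L$ if $d_k>0$, and $s_k=\tau s_k^L$ otherwise. Here
$D_k=-x_k$ and $d_k=-x_k-\xi_k$. On the event $\rho_k\to0$, we have
$v_k=\calO(\sqrt k)$. On the same event, the strong law of large numbers shows
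that, almost surely,
\[
T_k=\sum_{j=0}^kv_js_j=\sum_{j=0}^k\big(\kappa_s\max[d_j,0]+\tau\min[d_j,0]\big)
=\half(\kappa_s-\tau)k+o(k).
\]
Summation by parts then gives
\[
x_{k+1}-x_0=\frac{T_k}{v_k}+\sum_{j<k}T_j\Big(\frac1{v_j}-\frac1{v_{j+1}}\Big)\to\infty,
\]
which contradicts $\rho_k\to0$.
\end{proof}

Without AS.4, the iterates need not be related to $f$ at all. Let
$\calF=[0,1]^n$, suppose that $\|\nabla f\|_\infty\le1$, and let $T$ be any
measurable map from $\calF$ into $[\frac14,\frac34]^n$. Draw $p_k\in\{0,1\}^n$
with mean $T(x_k)$ and set $\xi_k=8(T(x_k)-p_k)$. This noise is unbiased and
bounded. However, $g_{k,i}\le-1$ when $p_{k,i}=1$ and $g_{k,i}\ge1$ when
$p_{k,i}=0$, so that $d_k=p_k-x_k$. The law of the first-order iterates is then
independent of $f$, and their mean direction is the prescribed field $T(x)-x$.

\section{Conclusions and perspectives}\label{sec:concl}

We have shown that, under persistent additive noise, \algname\ is a convergent
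method for a regularized problem, whose regularizer is created by projecting
before scaling. The worst-case rate of its averaged criticality measure is
$k^{-1/8}$ up to logarithmic factors, and second-order steps achieving the full
Cauchy decrease do not affect this rate. We have also determined the resulting
bias on the original problem and shown that it is controlled by the scale of
the objective.

Some questions remain. Our lower bound concerns the averaged measure, and we
have not determined whether the best iterate can converge faster. The
logarithmic factors and the dependence on $\delta$ in \eqref{main} have not been
optimized. It would also be interesting to let the scale $\lambda$ of
Theorem~\ref{th:true} decrease during the run, in the manner of a barrier
parameter.

\end{document}
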